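# Exact Linear Particle Filters for Non-Gaussian Models: Construction and Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality derivation of the linear feedback particle filter starts from an estimator that is linear in finitely many random variables drawn by the particle. This paper asks whether such an estimator can be exact for a non-Gaussian posterior, once its parameters may depend on the observations. It can. An exact filter is constructed whenever the law of a linear Gaussian signal is multiplied by a trigonometric polynomial bounded away from zero. These models are dense among all absolutely continuous changes of the signal law. In contrast, no finite number of random variables suffices for the Beneš problem, or for an observable linear system with a Gaussian mixture prior. For observable linear systems, all finite sums of complex Gaussians that admit an exact estimator are identified. The smallest number of random variables that can give an exact non-Gaussian estimator is shown to be three.

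## I. Introduction

A convenient feature of the ensemble Kalman filter is that each particle is a linear function of its own random inputs. Kim, Taghvaei and Mehta [1] took this feature as the starting point of a derivation. Extending Kalman's duality [2, Chapter 7], they postulated a linear estimator and asked that it minimize the mean-squared error for several test functions at once. For the linear Gaussian model, the solution is a homotopy of exact filters, which includes the linear feedback particle filter (FPF) of [3]. They attributed the sufficiency of their ansatz to the linear Gaussian structure, and proposed the non-Gaussian case for further study.

Several related results have appeared since. The freedom in the choice of an exact linear FPF is described in [4], and the effect of a non-Gaussian initial ensemble in [5]. Duality was extended to nonlinear filtering in [6] by letting the control depend on the observations. That extension produces conditional expectations rather than particles.

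The closest work is that of Jorgensen and Marzouk [7], who characterize the exactness of a single affine update whose matrices do not depend on the observed value. The posteriors must then be translates of one law. They note that observation-dependent matrices escape this restriction. Exact non-Gaussian ensemble filters are obtained in [8] by a nonlinear change of variables. Polynomial chaos filters [9] update the coefficients of finitely many fixed random variables, but do so as an approximation.

The question studied here is the following. *Let each particle draw finitely many random variables with any joint law, and let the parameters of the estimator be arbitrary functionals of the observations. Can the multi-objective problem of [1] then be solved for a non-Gaussian posterior?*

The answer has three parts.

1. An exact filter exists for a dense class of signal laws (Theorem 1). Its posteriors run through a continuum of shapes, each of which is a linear image of one fixed random vector.
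2. Among priors that are finite sums of complex Gaussians, exactness holds precisely for a Gaussian times a trigonometric polynomial (Theorem 2). Gaussian mixtures are thereby excluded.
3. For an arbitrary prior, two random variables per particle can be exact only for a Gaussian posterior. Three can be exact for a non-Gaussian one (Theorem 3).

Closed formulae for the posteriors in question are classical [10]–[12]. The results show that such a formula does not decide whether a linear particle filter exists.

Sec. II collects the background and Sec. III states the optimization problem. The construction is in Sec. IV and the obstructions are in Sec. V. The Appendix contains the proofs.

## II. Preliminaries and background

On a fixed interval $[0,T]$, consider
$$dX_t=A_tX_t\,dt+dB_t,\qquad dZ_t=C_tX_t\,dt+dW_t, \tag{1}$$
with $X_t\in\mathbb R^d$ and $Z_t\in\mathbb R^m$. The Wiener processes $B,W$ have positive definite covariances $Q_t,R_t$, and $B,W,X_0$ are independent. All four matrices are continuous in $t$. Write $\mathcal Z_t=\sigma(Z_s:s\le t)$.

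**Gaussian prior.** Let $\mathsf P^0$ be the law of the model when $X_0\sim\mathcal N(m_0,\Sigma_0)$ with $\Sigma_0>0$. Under $\mathsf P^0$ the posterior is $\mathcal N(m_t,\Sigma_t)$, where $\Sigma_t$ solves the Riccati equation and
$$dm_t=A_tm_t\,dt+\mathsf K_t\,dI_t,\qquad dI_t=dZ_t-C_tm_t\,dt,\qquad \mathsf K_t=\Sigma_tC_t^\top R_t^{-1}.$$
Let $\Phi$ be the transition matrix of $-(A_t-\mathsf K_tC_t)^\top$. For $a\in\mathbb R^d$, classical duality gives
$$a^\top m_T=b_T^\top m_0+\int_0^Tu_t^\top dZ_t,\qquad b_T=\Phi(0;T)a,\quad u_t=\mathsf K_t^\top\Phi(t;T)a. \tag{2}$$

**Arbitrary prior.** The following formula is known.

**Proposition 1** ([10], [11]). *Suppose $X_0$ has an arbitrary law $\mu$, and $(A_t,C_t)$ is observable on $[0,T]$. There are deterministic matrices $\Pi>0$, $\Xi>0$ and $F$, with $F$ invertible, and linear functionals $\beta,\eta$ of $Z$, such that*
$$\mathsf E[e^{s^\top X_T}|\mathcal Z_T]=e^{s^\top\beta+\frac12s^\top\Pi s}\,\frac{\mathcal L(\eta+F^\top s)}{\mathcal L(\eta)},\qquad \mathcal L(\eta)=\int e^{\eta^\top x-\frac12x^\top\Xi x}\mu(dx). \tag{3}$$
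*Given $X_0=x$, the law of $\eta$ is $\mathcal N(\Xi x,\Xi)$.*

The matrices come from the Kalman filter started at a known state $x$. Its mean is $F_tx+\beta_t$ and its terminal covariance is $\Pi$. One has $F=F_T$, $\beta=\beta_T$ and $\Xi=\int_0^TF_t^\top C_t^\top R_t^{-1}C_tF_t\,dt$.

## III. Duality with observation-dependent parameters

### A. The estimator

The mean-field estimator of $a^\top X_T$ in [1] is
$$\bar S_T=b_T^\top m_0+\int_0^Tu_t^\top dZ_t+c_T^\top(\bar X_0-m_0)+\int_0^Tv_t^\top d\bar B_t+\int_0^T\tilde v_t^\top d\bar W_t, \tag{4}$$
where $\bar X_0,\bar B,\bar W$ are independent copies of $X_0,B,W$. Given the observations, the last two integrals amount to a multiple of one standard Gaussian variable. The particle therefore uses $d+1$ random variables, or $d$ in the deterministic filter.

A **seed** is a random vector $\xi\in\mathbb R^n$ independent of $(X,Z)$. Its law and its dimension may be chosen for the model at hand. A **linear estimator** is
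$$\bar S_T=b+c^\top\xi,\qquad b\in\mathbb R,\ c\in\mathbb R^n\ \text{ both }\mathcal Z_T\text{-measurable}. \tag{5}$$
In a simulation, the particles have independent seeds and share $b$ and $c$.

### B. Optimization problem

As in [1], the problem is to minimize
$$\mathsf E\Big[\big|\mathsf E[f(\bar S_T)|\mathcal Z_T]-f(a^\top X_T)\big|^2\Big] \tag{6}$$
simultaneously over a class of test functions, here all bounded continuous $f$. The estimator is **exact** if $\bar S_T$ and $a^\top X_T$ have the same conditional law given $\mathcal Z_T$.

Simultaneous optimality is equivalent to exactness. Indeed, (6) is at least the minimum mean-squared error, with equality if and only if $\mathsf E[f(\bar S_T)|\mathcal Z_T]=\mathsf E[f(a^\top X_T)|\mathcal Z_T]$. For each single $f$, equality is attained with $c=0$ and a suitable $b$, by the intermediate value theorem. A simultaneous minimizer must therefore attain equality for every $f$.

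## IV. Exact filter for modulated models

Fix times $0\le t_1<\dots<t_r\le T$, and set $U=(X_{t_1},\dots,X_{t_r})\in\mathbb R^k$. A **modulated model** is a probability law of the form
$$d\mathsf P=q(U)\,d\mathsf P^0,\qquad q(x)=q_0+\operatorname{Re}\sum_{j=1}^Jq_je^{i\omega_j^\top x},\qquad\inf q>0. \tag{7}$$
The frequencies $\omega_j\in\mathbb R^k$ are arbitrary, and the coefficients need not be small. Only the signal law changes: $W$ remains a Wiener process independent of $X$. The choice $U=X_0$ gives (1) with a non-Gaussian, possibly multimodal, prior.

Define, under the Gaussian law $\mathsf P^0$,
$$\hat U_t=\mathsf E^0[U|\mathcal Z_t],\qquad\Lambda_t=\operatorname{cov}^0(U|\mathcal Z_t),\qquad\Gamma_t=\operatorname{cov}^0(X_t,U|\mathcal Z_t).$$
The two matrices are deterministic. Define $w_t\in\mathbb C^J$ by
$$w_{t,j}=\frac{\hat q_{t,j}}{q_0+\operatorname{Re}\sum_l\hat q_{t,l}},\qquad \hat q_{t,j}=q_j\,e^{i\omega_j^\top\hat U_t-\frac12\omega_j^\top\Lambda_t\omega_j}.$$

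**Theorem 1.** *For every modulated model there are a finite-dimensional seed $\xi$ and a smooth matrix-valued function $\mathsf M$ such that*
$$\bar X_t=m_t+M_t\xi,\qquad M_t=\mathsf M(w_t,\Lambda_t,\Gamma_t,\Sigma_t), \tag{8}$$
*has the same conditional law as $X_t$ given $\mathcal Z_t$, for every $t\in[0,T]$. The process $M_t$ is bounded. In particular, problem (6) is solved by*
$$\bar S_T=b_T^\top m_0+\int_0^Tu_t^\top dZ_t+c_T^\top\xi,\qquad c_T=M_T^\top a,$$
*with the classical parameters $b_T,u_t$ of (2).*

The filter has the following recursive form.

**Proposition 2.** *There are $\mathcal Z_t$-adapted matrices $M^0_t,\dots,M^m_t$ such that, for i.i.d. seeds $\xi^i$, the particles*
$$dX^i_t=A_tm_t\,dt+\mathsf K_t\,dI_t+M_t^0\xi^i\,dt+\sum_{l=1}^mM_t^l\xi^i\,dI_t^l,\qquad X_0^i=m_0+M_0\xi^i,$$
*are at each time conditionally i.i.d. samples of the posterior.*

Thus the augmented particles $(X_t^i,\xi^i)$ all obey one affine equation. The filter uses no weights and solves no Poisson equation.

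**Proposition 3.** *Every signal law on $[0,T]$ that is absolutely continuous with respect to the Gaussian one is a limit, in total variation, of modulated models.*

*Remark 1.* By Girsanov's theorem, Proposition 3 covers any prior with a density, together with any bounded measurable nonlinear term added to the drift. The dimension of the seed depends on the approximating model.

## V. Obstructions to exactness

In this section the signal obeys (1), and $(A_t,C_t)$ is observable on $[0,T]$. The negative results hold for a single time $T$ and a single vector $a$. They assume no moments of the seed and no regularity of $b$ and $c$.

A **Gaussian sum** is a probability density
$$p_0(x)=\sum_j\alpha_j\exp\big(-\tfrac12x^\top H_jx+h_j^\top x\big) \tag{9}$$
with finitely many terms. The parameters are complex, $\alpha_j\ne0$, each $H_j$ is symmetric with $\operatorname{Re}H_j>0$, and the pairs $(H_j,h_j)$ are distinct.

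**Theorem 2.** *Suppose the prior is a Gaussian sum.*

*(i) If all $H_j$ equal one real matrix and all $h_j$ have the same real part, then an exact linear estimator exists for every $a$. This is the case of a Gaussian density times a nonnegative trigonometric polynomial.*

*(ii) Otherwise, for every $a$ outside a proper algebraic subset of $\mathbb R^d$, no linear estimator is exact, whatever the law and dimension of the seed.*

**Corollary 1.** *Conclusion (ii) holds for every finite mixture of two or more distinct Gaussian densities. Likewise, no linear estimator of $X_T$ is exact for the Beneš problem*
$$dX_t=\tanh(X_t)\,dt+dB_t,\qquad dZ_t=X_t\,dt+dW_t,\qquad X_0=0,$$
*with standard scalar $B,W$.*

*Remark 2.* The two cases differ in their response to extreme observations. As the data are pushed in one direction, the minor components of a mixture disappear exponentially fast, while a trigonometric factor keeps oscillating. A finite-dimensional seed cannot produce such exponential forgetting (Lemma 3).

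The last result gives the seed dimension at which non-Gaussian exactness begins.

**Theorem 3.** *(i) Let the prior be any probability measure. If a linear estimator with $n\le2$ is exact, then the posterior of $a^\top X_T$ is almost surely Gaussian.*

*(ii) Let the prior density be proportional to $(1+\epsilon\cos\omega^\top x)\,\mathcal N(x;m_0,\Sigma_0)$, with $0<\epsilon\le\frac18e^{-3\omega^\top\Sigma_0\omega/2}$. For every $a$ there is an exact linear estimator with $n=3$. The posterior of $a^\top X_T$ is non-Gaussian whenever $a^\top\Phi^\top(0;T)\Sigma_0\omega\ne0$.*

*Remark 3.* For $d=1$, the estimator (4) has $n\le2$. By part (i), no observation-dependent choice of its parameters makes it exact beyond Gaussian posteriors. By part (ii), one more seed coordinate is enough.

## VI. Conclusion and directions for future work

Linearity in the particle does not confine an exact filter to Gaussian models. The multi-objective problem of [1] is solvable for a dense class of signals, although it is unsolvable for Gaussian mixtures and for the Beneš problem.

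Two questions remain open. The first is to extend the classification in Theorem 2 to all priors. The second is to find the smallest seed in Theorem 1. The general construction makes no attempt to keep $n$ small, and no computational advantage is claimed for it.

## Appendix

Throughout, $G$ is an independent standard Gaussian vector of the appropriate dimension, and $C$ without a subscript is a constant.

### A. Construction of seeds

A family of laws $\nu_z$, indexed by a subset of a Euclidean space, is called **linear** if $M(z)\xi\sim\nu_z$ for one seed $\xi$ and a matrix function $M$ that is $C^\infty$ near the index set.

For $w\in\mathbb C^J$ and a real matrix $V$ with $k$ columns, let $\nu[w,V]$ have density
$$f_{w,V}(y)=1+\operatorname{Re}\sum_jw_j\big(e^{iy^\top V\omega_j+\frac12|V\omega_j|^2}-1\big)$$
with respect to the standard Gaussian law. This measure is affine in $w$, and its Laplace transform is
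$$e^{\frac12|s|^2}\Big(1+\operatorname{Re}\sum_jw_j\big(e^{is^\top V\omega_j}-1\big)\Big). \tag{10}$$
Let $\mathcal D$ be the set of $(w,V)$ with $V$ square and invertible and $\inf f_{w,V}>0$. The substitution $y'=V^\top y$ shows that this infimum is continuous in $(w,V)$ for invertible $V$. Hence $\mathcal D$ is open.

Two operations will be used.

**(Mixing)** A finite mixture of linear families, with weights independent of $z$, is linear. To see this, draw an independent index $\iota$ with these weights, stack the seeds $1_{\{\iota=l\}}\xi^l$, and place the matrices side by side.

**(Smoothing)** If $Y\sim\nu[w,V]$ and $\|D\|<1$, then (10) gives
$$DY+(I-DD^\top)^{1/2}G\sim\nu[w,DV].$$
The coefficients are smooth in $D$.

The basic seed is three-dimensional. The function $\Theta$ below is modeled on the characteristic function of the Wigner distribution of a spin; cf. [13].

**Lemma 1.** *Fix $\Omega\in\mathbb R$. The scalar laws with Laplace transforms*
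$$e^{s^2/2}\big(1+\operatorname{Re}[w(e^{i\Omega s}-1)]\big),\qquad w\in\mathbb C,\quad|w|<\tfrac16e^{-3\Omega^2/2},$$
*form a linear family with a seed in $\mathbb R^3$.*

*Proof.* On $\mathbb R^3$ define
$$\Theta(x)=x_1x_3\,\frac{\cos(\Omega|x|)-1}{|x|^2}-x_2\,\frac{\sin(\Omega|x|)}{|x|}.$$
Both fractions are entire functions of $|x|^2$. So $\Theta$ is entire, of exponential type at most $|\Omega|$ in each variable. Also $|\Theta|\le2$ on $\mathbb R^3$ and $\Theta(0)=0$.

By Bernstein's inequality [14, Chapter 11], every derivative of $\Theta$ of order $l$ is bounded by $2|\Omega|^l$. Therefore
$$\tilde\Theta=\sum_{l\ge0}\frac1{l!}\Big(-\frac12\nabla^2\Big)^l\Theta\qquad\text{satisfies}\qquad|\tilde\Theta|\le2e^{3\Omega^2/2}=:1/\delta.$$
The same bounds justify taking the expectation of the Taylor series term by term, which gives $\mathsf E\tilde\Theta(x+G)=e^{\nabla^2/2}\tilde\Theta(x)=\Theta(x)$.

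It follows that $1+\delta\tilde\Theta$ is a probability density with respect to the standard Gaussian law. A seed with this density satisfies
$$\mathsf Ee^{x^\top\xi}=e^{|x|^2/2}\big(1+\delta\Theta(x)\big).$$
For a unit vector $c$, put $x=sc$. Then $c^\top\xi$ has the required transform with $w=\delta(c_1c_3+ic_2)$. Given $w=\delta(v_1+iv_2)$ with $|w|<\delta/3$, a smooth choice is
$$c=\Big(\sqrt{1-v_2^2}\,\sin\alpha,\ v_2,\ \sqrt{1-v_2^2}\,\cos\alpha\Big),\qquad\alpha=\tfrac12\arcsin\frac{2v_1}{1-v_2^2}.\qquad\blacksquare$$

**Lemma 2.** *For every compact $\mathcal K\subset\mathcal D$, the family $\{\nu[w,V]:(w,V)\in\mathcal K\}$ is linear.*

*Proof.* The proof treats small $w$ first, then paths from $0$ to an arbitrary $w$, and finally combines finitely many paths.

**Step 1.** For every $b>0$ there is $\delta>0$ such that the family indexed by $|w|<\delta$, $\|V\|<b$ is linear.

Take $\Omega>b\max_j|\omega_j|$. The law $\nu[w,V]$ is the equal-weight mixture of $J$ laws, the $j$th having the single frequency $V\omega_j$ and amplitude $Jw_j$. Each is obtained from Lemma 1 by smoothing with the column vector $D=V\omega_j/\Omega$.

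**Step 2.** Let $(v,V_*)\in\mathcal D$. There is a smooth $\lambda:[0,1]\to[0,1]$, with $\lambda(0)=0$ and $\lambda(1)=1$, such that the family
$$\nu[\lambda(r)v,V],\qquad r\in[0,1],\quad\|VV_*^{-1}\|<1,$$
is linear.

By smoothing, it suffices to treat the family $\nu[\lambda(r)v,V_*]$. Choose $\epsilon\in(0,1)$ with $(v/(1-\epsilon),V_*)\in\mathcal D$. For $\rho,\rho_0\in[0,1]$,
$$\nu[\rho v,V_*]=(1-\epsilon)\,\nu\Big[\frac{\rho_0v}{1-\epsilon},V_*\Big]+\epsilon\,\nu\Big[\frac{(\rho-\rho_0)v}{\epsilon},V_*\Big].$$
The first component is a probability law independent of $\rho$. The second is linear for $\rho$ near $\rho_0$, by Step 1. Hence $[0,1]$ splits into finitely many intervals $[\rho_{l-1},\rho_l]$, each with a representation $M^l(\rho)\xi^l$.

At a common endpoint, the two representations have the same law. By the gluing lemma [15, Lemma 7.6], the seeds can be coupled so that
$$M^l(\rho_l)\xi^l=M^{l+1}(\rho_l)\xi^{l+1}\quad\text{almost surely, for all }l.$$
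Stack these seeds and form a path of pairs $(\rho,M)$ as follows. On the $l$th interval, use $M^l(\rho)$ in block $l$ and zero elsewhere. At $\rho_l$, hold $\rho$ fixed and interpolate linearly to the matrix with $M^{l+1}(\rho_l)$ in block $l+1$. The random vector does not change during this interpolation. Parametrizing each piece with all derivatives vanishing at its ends makes the whole path smooth.

**Step 3.** The paths are combined on shifted grids, a device from Kolmogorov's superposition theorem [16].

Write $z=(w,V)\in\mathbb R^p$. Choose $\epsilon\in(0,1)$ so that $(w/(1-\epsilon),(1+\epsilon)V)\in\mathcal D$ for all $z\in\mathcal K$. Let $b$ exceed both $|w|$ and $\|V\|$ on $\mathcal K$, and take $\delta$ from Step 1. For $l=1,\dots,N_0$, consider the grid of cubes of side $h$, translated by $(lh/N_0)(1,\dots,1)$.

Fix one grid. For each cube $\mathcal C$ meeting $\mathcal K$, pick $(w_{\mathcal C},V_{\mathcal C})\in\mathcal C\cap\mathcal K$. Apply Step 2 with $v=w_{\mathcal C}/(1-\epsilon)$ and $V_*=(1+\epsilon)V_{\mathcal C}$, obtaining $\lambda_{\mathcal C}$. If $h$ is small enough, $\|VV_*^{-1}\|<1$ throughout each such cube.

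Choose a smooth $\chi_{\mathcal C}$ with values in $[0,1]$, supported in the interior of $\mathcal C$, and equal to one at points of $\mathcal C$ at distance at least $h/(3N_0)$ from its boundary. Put
$$v_l(z)=\sum_{\mathcal C}\lambda_{\mathcal C}(\chi_{\mathcal C}(z))\,\frac{w_{\mathcal C}}{1-\epsilon}.$$

The family $\nu[v_l(z),V]$ is linear. Indeed, Step 2 provides a representation $Y_{\mathcal C}(z)$ on each cube, and it is standard Gaussian wherever $\chi_{\mathcal C}=0$. Take a smooth $\alpha_{\mathcal C}$, supported in the interior of $\mathcal C$ and equal to $\pi/2$ on the support of $\chi_{\mathcal C}$. With one common $G$, use
$$Y_{\mathcal C}(z)\sin\alpha_{\mathcal C}(z)+G\cos\alpha_{\mathcal C}(z)$$
on $\mathcal C$, and $G$ outside these cubes. This has the correct law, and its coefficients are smooth across the boundaries.

Each coordinate of $z\in\mathcal K$ is within $h/(3N_0)$ of a wall of at most one grid. So $|(1-\epsilon)v_l(z)-w|\le h\sqrt p$ for all but at most $p$ values of $l$. The residual
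$$e(z)=w-\frac{1-\epsilon}{N_0}\sum_lv_l(z)$$
therefore satisfies $|e(z)|\le h\sqrt p+2bp/N_0$. This is less than $\epsilon\delta$ for small $h$ and large $N_0$. Finally,
$$\nu[w,V]=\frac{1-\epsilon}{N_0}\sum_l\nu[v_l(z),V]+\epsilon\,\nu[e(z)/\epsilon,V]$$
is a mixture of linear families with fixed weights. $\blacksquare$

### B. Proof of Theorem 1 and Propositions 2 and 3

**Theorem 1.** Under $\mathsf P^0$, the vector $U$ has a density, because $\Sigma_0>0$ and $Q_t>0$. By Bayes' formula, so does its conditional law. Hence $\Lambda_t\ge\Lambda_T>0$.

Joint Gaussianity gives
$$\mathsf E^0\big[e^{s^\top(X_t-m_t)}q_je^{i\omega_j^\top U}\big|\mathcal Z_t\big]=\hat q_{t,j}\,e^{\frac12s^\top\Sigma_ts+is^\top\Gamma_t\omega_j},$$
and similarly with $U-\hat U_t$ in place of $X_t-m_t$. Sum over the terms of $q$, divide by $\mathsf E^0[q(U)|\mathcal Z_t]$, and compare with (10). Under $\mathsf P$, given $\mathcal Z_t$,
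$$\Lambda_t^{-1/2}(U-\hat U_t)\sim\nu[w_t,\Lambda_t^{1/2}],\qquad\Sigma_t^{-1/2}(X_t-m_t)\sim\nu[w_t,\Sigma_t^{-1/2}\Gamma_t]. \tag{11}$$

The relative density of the first law is
$$\frac{q(\hat U_t+\Lambda_t^{1/2}y)}{\mathsf E^0[q(U)|\mathcal Z_t]}\ge\frac{\inf q}{\sup q}.$$
Also $|w_{t,j}|\le|q_j|/\inf q$. All possible values of $(w_t,\Lambda_t^{1/2})$ thus lie in a compact subset of $\mathcal D$. The same holds for $(w_t,(1+\epsilon)\Lambda_t^{1/2})$ with a small $\epsilon>0$.

Apply Lemma 2 to the latter set, and smooth with
$$D_t=(1+\epsilon)^{-1}\Sigma_t^{-1/2}\Gamma_t\Lambda_t^{-1/2}.$$
By Cauchy–Schwarz, $\|D_t\|\le(1+\epsilon)^{-1}$. The result has the second law in (11). Multiplying by $\Sigma_t^{1/2}$ and adding $m_t$ gives (8). The arguments of $\mathsf M$ stay in a compact subset of its domain, so $M_t$ is bounded. $\blacksquare$

**Proposition 2.** The standard innovation formulae are
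$$d\hat U_t=\Gamma_t^\top C_t^\top R_t^{-1}dI_t,\qquad\dot\Lambda_t=-\Gamma_t^\top C_t^\top R_t^{-1}C_t\Gamma_t.$$
They hold under $\mathsf P^0$, and hence under the equivalent law $\mathsf P$. For $t\ge t_i$, block $i$ of $\Gamma_t$ is $\Phi^\top(t_i;t)\Sigma_{t_i}$. For $t\le t_i$, it is $\Sigma_t$ times the transposed transition matrix of $A$ from $t$ to $t_i$. So $\Sigma_t,\Lambda_t,\Gamma_t$ are Lipschitz in $t$.

Itô's formula now gives $dM_t=M_t^0dt+\sum_lM_t^l\,dI_t^l$. The stated equation is the differential of $X_t^i=m_t+M_t\xi^i$. $\blacksquare$

**Proposition 3.** By martingale convergence along dyadic partitions, the likelihood ratio is an $L^1(\mathsf P^0)$ limit of nonnegative functions of finitely many $X_{t_i}$. These functions may be taken continuous with compact support. Periodizing one of them with a long period changes it arbitrarily little in $L^1(\mathsf P^0)$. The Fejér means of the periodic function are nonnegative and converge uniformly. Adding a small constant and normalizing yields (7). $\blacksquare$

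### C. A necessary condition for exactness

Suppose (5) is exact in the setting of Sec. V, with $a\ne0$. By (3), each posterior of $a^\top X_T$ is sub-Gaussian.

The centered sub-Gaussian variables of the form $b+c^\top\xi$, with deterministic $b$ and $c$, form a vector space of dimension at most $n$. Replace $\xi$ by an orthonormal basis of this space. Then
$$\psi(c):=\log\mathsf Ee^{c^\top\xi}\qquad\text{satisfies}\qquad0\le\psi(c)\le C|c|^2.$$
The $j$th cumulant $P_j(c)$ of $c^\top\xi$ is a homogeneous polynomial of degree $j$, and $P_2(c)=|c|^2$.

The centered posterior depends only on $\eta$, whose law has full support. For a dense set of $\eta$, it is therefore the law of some $c^\top\xi$, with $|c|^2$ equal to its variance. By continuity of (3) and compactness, this holds for every $\eta$.

Fix $\eta_0$ and set
$$L(\theta)=e^{\frac12\theta^2a^\top\Pi a}\,\frac{\mathcal L(\eta_0+\theta F^\top a)}{\mathcal L(\eta_0)},\qquad\kappa=\log L.$$
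Taking $\eta=\eta_0+\theta F^\top a$ shows that for each real $\theta$ there is $c(\theta)$ with
$$\psi(sc(\theta))=\kappa(\theta+s)-\kappa(\theta)-s\kappa'(\theta),\qquad s\in\mathbb R. \tag{12}$$
Equivalently, $P_j(c(\theta))=\kappa^{(j)}(\theta)$ for all $j\ge2$. The function $L$ is entire and is the Laplace transform of a probability law, so
$$|L(\theta+iy)|\le L(\theta),\qquad\theta,y\in\mathbb R. \tag{13}$$

**Lemma 3.** *Suppose (12) holds and*
$$\kappa(\theta)=\rho\theta^2+\lambda\theta+\log g(\theta)+\Delta(\theta),$$
*where $\rho,\lambda$ are real and $g$ is a real trigonometric polynomial with $\inf g>0$. If $\Delta$ and each of its derivatives are $O(e^{-\epsilon\theta})$ as $\theta\to+\infty$, for some $\epsilon>0$, then $\Delta\equiv0$.*

*Proof.* **Step 1.** This step follows the finite-moment argument of Belkin and Sinha [17]. By Hilbert's basis theorem, there is $r$ such that the polynomials $P_j(c)-P_j(c')$ with $2\le j\le r$ generate the ideal of all such differences. On their common zero set $\mathcal E$, the variables $c^\top\xi$ and $c'^\top\xi$ have the same cumulants, and hence the same law.

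The Łojasiewicz inequality [18, Sec. 2.6] provides, on each bounded set, an exponent $\gamma>0$ with
$$\operatorname{dist}((c,c'),\mathcal E)\le C\max_{2\le j\le r}|P_j(c)-P_j(c')|^\gamma.$$
Convexity and the quadratic bound on $\psi$ give $|\nabla\psi(c)|\le C(1+|c|)$. Comparing with a nearest point of $\mathcal E$ yields, for bounded $c,c'$ and all real $s$,
$$|\psi(sc)-\psi(sc')|\le C(1+s^2)\max_{2\le j\le r}|P_j(c)-P_j(c')|^\gamma. \tag{14}$$

**Step 2.** The quantity $|c(\theta)|^2=\kappa''(\theta)$ is bounded for $\theta\ge0$. By Dirichlet's approximation theorem, there are $\theta_l\to\infty$ with $e^{i\omega\theta_l}\to1$ for each frequency $\omega$ of $g$.

Let $\tilde c(\theta)$ be a limit point of $c(\theta+\theta_l)$. It obeys the same bound, and satisfies (12) with $\kappa-\Delta$ in place of $\kappa$. In particular,
$$P_j(c(\theta))-P_j(\tilde c(\theta))=\Delta^{(j)}(\theta),\qquad j\ge2.$$
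Fix $x\in\mathbb R$ and apply (14) with $s=x-\theta$:
$$|\Delta(x)-\Delta(\theta)-(x-\theta)\Delta'(\theta)|\le C\big(1+(x-\theta)^2\big)e^{-\gamma\epsilon\theta}.$$
Letting $\theta\to\infty$ gives $\Delta(x)=0$. $\blacksquare$

### D. Proof of Theorem 2 and Corollary 1

**Part (i).** Write $p_0=q\cdot\mathcal N(m_0,\Sigma_0)$ with $q\ge0$, and take $U=X_0$. Formula (11) remains valid, and $\Gamma_T=\Phi^\top(0;T)\Sigma_0$ is invertible. At time $T$, the relative density of the second law in (11) is
$$\frac{\mathsf E^0[q(X_0)\,|\,X_T=m_T+\Sigma_T^{1/2}y,\ \mathcal Z_T]}{\mathsf E^0[q(X_0)|\mathcal Z_T]}.$$
The pair $(X_0,X_T)$ has a conditional density under $\mathsf P^0$. So the numerator and the denominator are each a value of the convolution of $q$ with a fixed nondegenerate Gaussian.

Such a convolution is bounded. It is also bounded away from zero, because the limits of translates of $q$ form a compact family of nonzero, nonnegative trigonometric polynomials. Therefore $(w_T,\Sigma_T^{-1/2}\Gamma_T)$ stays in a compact subset of $\mathcal D$, and Lemma 2 applies.

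**Part (ii).** Put $N_j=(H_j+\Xi)^{-1}$, $v=F^\top a$ and $\eta_0=0$. Gaussian integration gives
$$L(\theta)=\sum_j\gamma_je^{\rho_j\theta^2+\lambda_j\theta},\qquad\rho_j=\tfrac12(a^\top\Pi a+v^\top N_jv),\quad\lambda_j=v^\top N_jh_j,$$
with $\gamma_j\ne0$. Consider the property
$$\text{all }\rho_j\text{ equal one real number, and all }\operatorname{Re}\lambda_j\text{ are equal.} \tag{15}$$
If the hypothesis of (i) fails, then for $a$ outside a proper algebraic set the pairs $(\rho_j,\lambda_j)$ are distinct and (15) fails. It remains to show that (12) forces (15).

**Step 1.** Let $\rho=\max_j\operatorname{Re}\rho_j$, and let $\lambda$ be the largest $\operatorname{Re}\lambda_j$ among the terms attaining this maximum. Then $L(\theta)\le Ce^{\rho\theta^2+\lambda\theta}$ for $\theta\ge0$. On the line $\theta+iy$, the modulus of term $j$ is a constant times
$$\exp\big(\theta^2\operatorname{Re}\rho_j+\theta(\operatorname{Re}\lambda_j-2y\operatorname{Im}\rho_j)\big).$$

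Suppose some $\rho_j$ with real part $\rho$ is not real. Choose $y$ of large modulus and suitable sign. The fastest-growing terms then share both $\rho_j$ and $\operatorname{Re}\lambda_j$, and grow faster than $e^{\rho\theta^2+(\lambda+1)\theta}$. Their sum is a common factor times a nonzero trigonometric polynomial in $\theta$, which does not tend to zero. This contradicts (13).

Consequently
$$L(z)=e^{\rho z^2+\lambda z}\big(g(z)+e(z)\big),$$
where $g$ is a nonzero trigonometric polynomial. For some $\epsilon>0$, the remainder $e$ and each of its derivatives are $O(e^{-\epsilon\operatorname{Re}z})$ as $\operatorname{Re}z\to+\infty$ in horizontal strips.

**Step 2.** Translate (13) along a sequence $\theta_l\to\infty$ for which $g(\cdot+\theta_l)\to g$. The limit is
$$|g(\theta+iy)|\le e^{\rho y^2}g(\theta).$$
In particular, $g$ is real and nonnegative on $\mathbb R$. If $\inf g=0$, some limit of real translates of $g$ would vanish on the imaginary axis, and hence identically. This is impossible, since translation preserves the moduli of the coefficients.

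Lemma 3 now applies with $\Delta=\log(1+e/g)$, and gives $e\equiv0$. The functions $e^{\rho_j\theta^2+\lambda_j\theta}$ are linearly independent, so (15) holds. $\blacksquare$

**Corollary 1.** For a mixture, the pairs $(H_j,h_j)$ are real and distinct, so case (ii) applies.

For the Beneš problem, the posterior density is proportional to $\cosh(x)\,e^{\theta x-x^2/(2v)}$, where $v=\tanh T$ and $\theta=\int_0^T\sinh t\,dZ_t/\sinh T$ [12]. The law of $\theta$ has full support. As in Appendix C, exactness would give (12) with $L(\theta)=e^{v\theta^2/2}\cosh(v\theta)$. Lemma 3 would then force $\log(1+e^{-2v\theta})\equiv0$, which is false. $\blacksquare$

### E. Proof of Theorem 3

**Part (i).** Assume $a\ne0$ and use Appendix C with an arbitrary $\eta_0$. Adding unused Gaussian coordinates if necessary, take $n=2$. Suppose that $u:=\kappa''$ is not constant. The plan is to show that $u$ converges exponentially at $+\infty$, so that Lemma 3 gives a contradiction.

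Since $\Pi>0$ and $\Xi>0$, the type
$$\tau=\limsup_{|z|\to\infty}|z|^{-2}\log|L(z)|$$
is positive and finite. By (13), it is attained along the real axis. If $L$ had no zeros, Hadamard's theorem would make $\kappa$ quadratic. So $L$ has nonreal zeros $z_0$ and $\bar z_0$, and the meromorphic function $u$ has double poles there.

**Step 1: an analytic branch.** The skewness $u'/u^{3/2}$ is not constant. Otherwise $u^{-1/2}$ would be affine and positive on $\mathbb R$, hence constant.

Write $c(\theta)=\sqrt u\,(\cos\alpha,\sin\alpha)$. Then $P_3(\cos\alpha,\sin\alpha)=u'/u^{3/2}$. Choose a small interval of $\theta$ on which the skewness avoids the finitely many critical values of the left side. There, this equation has finitely many analytic branches $\alpha(\theta)$ modulo $2\pi$. One of them agrees with the given $c(\theta)$ at infinitely many points of a compact subinterval. By the identity theorem, $P_j(c(\theta))=\kappa^{(j)}(\theta)$ holds along this branch for every $j\ge2$.

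On a smaller interval, write the branch as $c=(1,\zeta)/\sigma$ and use $\zeta$ as the coordinate. With $p_j(\zeta)=P_j(1,\zeta)$, one has $p_j=\sigma^j\kappa^{(j)}(\theta)$. Differentiation in $\zeta$ gives
$$p_j'=j\,\frac{\sigma'}\sigma\,p_j+\frac{\theta'}\sigma\,p_{j+1}.$$
The equations for $j=2,3$ have determinant $2p_2p_4-3p_3^2$. It is not identically zero, because the skewness is not constant. Hence $\sigma'/\sigma$ and $\theta'/\sigma$ are rational functions of $\zeta$. So $\sigma$ and $\theta$ continue analytically along every path in $\mathbb C$ avoiding a finite set, with $\sigma\ne0$.

**Step 2: the branch lies on a conic.** The meromorphic identity
$$\partial_s^2\log\mathsf Ee^{s(\xi_1+\zeta\xi_2)}=\sigma^2u(\theta+\sigma s)$$
persists under continuation. On every branch, therefore,
$$\mathsf Ee^{s(\xi_1+\zeta\xi_2)}=e^{\ell(s)}L(\theta+\sigma s),\qquad\ell\text{ affine}.$$
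Comparing types in $s$ shows that $|\sigma|$ is single-valued and that $\tau|\sigma|^2\le C(1+|\zeta|^2)$.

Two branches over the same $\zeta$ give $L(z)=e^{\ell_1(z)}L(\theta_*+\varsigma z)$, with $\ell_1$ affine. Here $\varsigma$ is the ratio of the two values of $\sigma$, so $|\varsigma|=1$. Applying (13) for real $z$ yields $\tau\le\tau(\operatorname{Re}\varsigma)^2$, so $\varsigma=\pm1$.

Thus $\sigma^2$ is single-valued. The growth bound makes its singularities removable, and makes it a polynomial of degree at most two. It is real on a real interval. Hence a real quadratic form equals one along $c(\theta)$. After a rotation of the seed, $c(\theta)=(x,y)$ satisfies
$$\lambda_1x^2+\lambda_2y^2=1,\qquad u=x^2+y^2,\qquad u'=P_3(x,y). \tag{16}$$
Since $u$ is not constant, $\lambda_1\ne\lambda_2$. Order the coordinates so that $\lambda_2\ne0$.

**Step 3: an imaginary period.** From (16), $u=\gamma x^2+1/\lambda_2$, with $\gamma=1-\lambda_1/\lambda_2\ne0$. Continue $x$ and $y$ in $\theta$ to a neighborhood of $z_0$. Because $u$ has a double pole, $\chi=1/x$ is analytic at $z_0$ and vanishes there. By (16),
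$$\frac{d\chi}{d\theta}=-\frac1{2\gamma}P_3(1,y/x),\qquad(y/x)^2=\frac{\chi^2-\lambda_1}{\lambda_2}.$$
The same holds at $\bar z_0$. There are two cases.

- If $\lambda_1=0$, then $y$ is a constant $y_0$ and $y/x=y_0\chi$. The function $\chi$ solves the same analytic initial value problem at $z_0$ and at $\bar z_0$. By uniqueness, $u(z_0+s)=u(\bar z_0+s)$.
- If $\lambda_1\ne0$, then $y/x$ is an even analytic function of $\chi$ near zero. By uniqueness, $\chi$ is odd about $z_0$. So $u$ is even about $z_0$, and likewise about $\bar z_0$.

In both cases $u$ has the nonzero imaginary period $2(z_0-\bar z_0)$.

**Step 4: conclusion.** By (16), $u$ and $u'$ are rational functions on a line or on an irreducible conic. They are therefore algebraically dependent. The classical Briot–Bouquet theorem (see [19]) states that a function meromorphic on $\mathbb C$ with this property is rational, elliptic, or of the form $\mathcal R(e^{\epsilon\theta})$ with $\mathcal R$ rational and $\epsilon\in\mathbb C$.

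The first case is excluded by periodicity. In the second, $\mathbb C(u,u')$ is an elliptic function field. By Lüroth's theorem, it cannot lie inside the function field of a line or a conic. Only the third case remains, and the imaginary period forces $\epsilon$ to be real. One may take $\epsilon>0$.

Since $u>0$ and $\kappa(\theta)=O(\theta^2)$, the value $\mathcal R(\infty)$ is finite. For large $\theta$, $u$ is then a convergent power series in $e^{-\epsilon\theta}$. Integrating twice puts $\kappa$ in the form of Lemma 3 with constant $g$. Hence $\kappa$ is quadratic, a contradiction. As $\eta_0$ was arbitrary, every posterior of $a^\top X_T$ is Gaussian.

**Part (ii).** Assume $a\ne0$ and take $U=X_0$. By (11), the conditional law of $a^\top(X_T-m_T)/\sqrt{a^\top\Sigma_Ta}$ has the transform in Lemma 1, with
$$w=w_T,\qquad\Omega=\frac{a^\top\Gamma_T\omega}{\sqrt{a^\top\Sigma_Ta}},\qquad\Gamma_T=\Phi^\top(0;T)\Sigma_0.$$
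Cauchy–Schwarz gives $\Omega^2\le\omega^\top\Lambda_T\omega\le\omega^\top\Sigma_0\omega$. Therefore
$$0<|w_T|\le\frac\epsilon{1-\epsilon}\le\frac17e^{-3\Omega^2/2}.$$
With the seed $\xi\in\mathbb R^3$ and the unit vector $c(w)$ of Lemma 1, the estimator
$$\bar S_T=a^\top m_T+\sqrt{a^\top\Sigma_Ta}\;c(w_T)^\top\xi$$
is exact. If $\Omega\ne0$, the transform is $e^{s^2/2}$ times a nonconstant periodic function, so the posterior is not Gaussian. $\blacksquare$
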